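\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\title{A short proof of dual attainment for the semidefinite\\
relaxation of multi-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strictly correlated electron functional on a lattice is the value of a
multi-marginal optimal transport problem with pairwise cost. Khoo, Lin, Lindsey
and Ying relaxed this problem to a semidefinite program. They proved that there
is no duality gap and that the dual optimum is attained, although every primal
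feasible matrix is singular. We give a short proof of their theorem. The
constraint that fixes the diagonal blocks can be dropped without changing the
optimal value, after which a rank-one matrix is feasible. One separating
hyperplane then yields a dual optimizer by an explicit formula. No minimax
theorem, linear programming duality or facial reduction is needed. The proof
covers arbitrary finite state spaces and marginals with zero entries, and it
extends to the 3-marginal relaxation.
\end{abstract}

\section{Introduction}

Density functional theory computes the ground-state energy of many electrons
from a functional of their density. For strongly interacting electrons on $L$
sites with density $\rho\in[0,1]^L$, one model of the interaction energy is the
strictly correlated electron (SCE) functional
\[
E_{\mathrm{sce}}[\rho]=\min_{\mu\in\Pi(\rho)}
\sum_{\mathbf{s}\in\{0,1\}^L}\ \sum_{p\ne q}C_{pq}(s_p,s_q)\,\mu(\mathbf{s}).
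\]
Here $\Pi(\rho)$ consists of the probability measures on $\{0,1\}^L$ under which
$s_p=1$ has probability $\rho_p$ for each $p$. This is a multi-marginal optimal
transport (MMOT) problem with $2^L$ unknowns.

Khoo, Lin, Lindsey and Ying \cite{KLLY} relaxed it to a semidefinite program
(SDP) for the $2L\times 2L$ matrix of 2-marginals. The effective potential in the
Kohn--Sham equations is read off from a maximizer of the dual SDP, so one needs
to know that a maximizer exists. Their main theorem \cite[Theorem~3.2]{KLLY} says
that it does, and that its value is the primal minimum. The usual criterion for
this, Slater's condition, fails: for $L\ge2$ no feasible matrix is positive
definite.

\vspace{1mm}\noindent\textbf{Contribution:}

We prove this theorem using strict positivity of entries in place of positive
definiteness. The SDP requires the diagonal blocks of its unknown to be diagonal
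matrices. This requirement can be dropped, because adding a graph Laplacian
restores it at no cost. The rank-one matrix $mm^\top$, where $m$ lists the
1-marginals, then becomes feasible, and its entries are positive once states of
zero mass are discarded. One separating hyperplane therefore gives a multiplier
for the entrywise inequalities, and every dual variable is an explicit function
of that multiplier.

The absence of a gap and dual attainment are obtained together. The only result
we quote is that a point can be separated from a convex set not containing it.
Since it takes no extra work, we treat general finite state spaces, as in
\cite[Section~5]{KLLY}, from the start.

\vspace{1mm}\noindent\textbf{Related work:}

The relaxation of \cite{KLLY} builds on \cite{KY}, and variants of it appear in
\cite{CKL,KT}. The original proof is the only published proof of the theorem that
we know. It closes the duality gap with Sion's minimax theorem and eliminates the
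transport potentials by linear programming duality. It then establishes an
invariance of the remaining objective, factors this invariance out by a change of
basis, and uses a reduced positive definite matrix to show that a superlevel set
is compact. The case $\rho_p\in\{0,1\}$ is left to the reader. Our proof uses
none of these steps and includes that case.

The standard remedy for a failure of Slater's condition is facial reduction
\cite{BW}; see \cite{HSW} for SDPs with entrywise nonnegativity. That route is
also available here. It requires finding the common kernel of the feasible
matrices, checking positive definiteness on its complement, applying conic
duality to the reduced problem, and carrying the multipliers back to the original
dual. Recently, Halaseh, Magron and Skomra \cite{HMS} proved dual attainment for
a broad class of moment relaxations under a relative interior hypothesis, by an
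algebraic reduction combined with either closedness of quadratic modules or the
construction of a strictly feasible point.

The tools used below are classical. The way we exclude a vertical hyperplane is
the textbook argument for Slater's theorem \cite[Section~5.3.2]{BV}, applied to
the cone of nonnegative matrices. The map $A\mapsto J^\top AJ$ is a blockwise
form of the double centering of Schoenberg \cite{Sch} and Gower \cite{Gow}. The
matrix $A$ that we construct defines a convex quadratic minorant of the cost, and
the link between such minorants and SDP bounds is well known in quadratic
programming \cite{Ans,BEP,BLT}. What we add is the observation that, once the
diagonal blocks are freed, these tools prove the theorem directly.

\vspace{1mm}\noindent\textbf{Organization:}

Section~\ref{sec:two} states the primal and dual problems and contains the whole
proof of the theorem. Section~\ref{sec:three} extends the argument to the
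3-marginal relaxation, and Section~\ref{sec:conclusion} concludes.

\section{Convex relaxation}\label{sec:two}

Fix probability vectors $\mu_p\in\R^{N_p}$, $p=1,\dots,L$, where $N_p\ge1$. The
SCE problem is the case $\mu_p=(1-\rho_p,\rho_p)^\top$. Matrices of order
$\sum_pN_p$ are divided into blocks $M_{pq}\in\R^{N_p\times N_q}$, and all such
matrices below, except $J$, are symmetric. We write $\ge$ for the entrywise
order, $\succeq$ for the semidefinite order, $\one$ for a vector of ones and
$e_s$ for a standard basis vector. As in \cite{KLLY}, the cost is a symmetric
matrix $C$ with $C_{pp}=0$. Define
\[
m=\begin{bmatrix}\mu_1\\ \vdots\\ \mu_L\end{bmatrix},\qquad
J=\begin{bmatrix}J_1&&\\&\ddots&\\&&J_L\end{bmatrix},\qquad
J_p=I-\mu_p\one^\top .
\]
Since $\one^\top\mu_p=1$, we have $J_p^\top\one=0$ and $Jm=0$.

\subsection{Primal problem}

The 2-marginal SDP \cite[(3.15)]{KLLY} is
\begin{equation}\label{eq:P}
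\begin{aligned}
E=\min_M\quad&\Tr(CM)\\
\text{subject to}\quad&M\succeq0,\quad M\ge0,\\
&M_{pq}\one=\mu_p,\quad M_{pp}=\diag(\mu_p)\quad\text{for all }p,q.
\end{aligned}
\end{equation}
Its feasible set is compact. It is also nonempty, as it contains the second
moment matrix of the random vector $(e_{s_1},\dots,e_{s_L})$ with independent
$s_p\sim\mu_p$. Thus $E$ is finite. The following lemma frees the diagonal
blocks.

\begin{lemma}\label{lem:primal}
Suppose that $S\succeq0$ and $X=mm^\top+JSJ^\top\ge0$. Replacing each $X_{pp}$ by
$\diag(\mu_p)$ gives a feasible matrix for \eqref{eq:P}. In particular,
$\Tr(CX)\ge E$.
\end{lemma}

\begin{proof}
Clearly $X\succeq0$, and $X_{pq}\one=\mu_p$ for all $p,q$ because
$J_q^\top\one=0$. In particular the nonnegative symmetric matrix $X_{pp}$ has row
sums $\mu_p$, so
\[
\diag(\mu_p)-X_{pp}=\sum_{s<s'}X_{pp}(s,s')\,(e_s-e_{s'})(e_s-e_{s'})^\top\succeq0 .
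\]
Hence the replacement preserves semidefiniteness, as well as nonnegativity and
the row sums of each block. It preserves the cost because $C_{pp}=0$.
\end{proof}

\subsection{Dual problem}

The dual SDP \cite[(3.25)]{KLLY} has as variables a symmetric matrix $Y$ and
potentials $\phi_{pq}\in\R^{N_p}$, $\psi_{pq}\in\R^{N_q}$ for $p<q$:
\begin{equation}\label{eq:D}
\begin{aligned}
\underset{Y,\phi,\psi}{\text{maximize}}\quad&
F=2\sum_{p<q}(\phi_{pq}\cdot\mu_p+\psi_{pq}\cdot\mu_q)
-\sum_{p,s}Y_{pp}(s,s)\mu_p(s)\\
\text{subject to}\quad&Y\succeq0,\qquad
\phi_{pq}\one^\top+\one\psi_{pq}^\top\le C_{pq}-Y_{pq}\quad\text{for }p<q.
\end{aligned}
\end{equation}
Given $(Y,\phi,\psi)$, let $B$ be the symmetric matrix with
\[
B_{pp}=0,\qquad
B_{pq}=Y_{pq}+\phi_{pq}\one^\top+\one\psi_{pq}^\top\quad(p<q).
\]
The dual constraints say that $Y\succeq0$ and $B\le C$. Summing block by block
shows that
\begin{equation}\label{eq:F}
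F=\Tr(BM)-\Tr(YM)\qquad\text{for every $M$ feasible for \eqref{eq:P}.}
\end{equation}
At a dual feasible point the right side is at most $\Tr(CM)$. This gives weak
duality, $F\le E$. The next lemma builds a dual feasible point from a single
matrix.

\begin{lemma}\label{lem:dual}
Suppose that $A\le C$ and $J^\top AJ\succeq0$. Then
\begin{equation}\label{eq:formula}
Y=J^\top AJ,\qquad \phi_{pq}=A_{pq}\mu_q,\qquad
\psi_{pq}^\top=\mu_p^\top A_{pq}J_q
\end{equation}
is feasible for \eqref{eq:D} and has value $F\ge m^\top Am$.
\end{lemma}

\begin{proof}
For $p<q$ we have
\[
Y_{pq}=(I-\one\mu_p^\top)A_{pq}J_q=A_{pq}-\phi_{pq}\one^\top-\one\psi_{pq}^\top,
\]
that is, $B_{pq}=A_{pq}$. Also $B_{pp}=0=C_{pp}$. Thus $A\le B\le C$, and the
point is feasible. Now take any $M$ feasible for \eqref{eq:P}. Since
$\one^\top M_{pq}=\mu_q^\top$, we have $JM=M-mm^\top$. Transposing and using
$Jm=0$ gives $JMJ^\top=M-mm^\top$. By \eqref{eq:F} and $M\ge0$,
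\[
F\ge\Tr(AM)-\Tr(AJMJ^\top)=m^\top Am.\qedhere
\]
\end{proof}

\subsection{Strong duality and dual attainment}

We use the separation theorem in the following form
\cite[Theorem~11.3]{Roc}. If $\G$ is a nonempty convex subset of a
finite-dimensional real vector space and $z\notin\G$, then there is a linear
functional $\ell$, not constant on $\G\cup\{z\}$, with $\ell(g)\le\ell(z)$ for
all $g\in\G$. If $\G$ is a cone, meaning that it is closed under multiplication
by positive scalars, then rescaling $g$ shows that
\begin{equation}\label{eq:sep}
\ell(g)\le0\le\ell(z)\qquad\text{for all }g\in\G.
\end{equation}

\begin{theorem}[Khoo, Lin, Lindsey and Ying]\label{thm:main}
For all probability vectors $\mu_1,\dots,\mu_L$, the dual problem \eqref{eq:D}
has a maximizer, and its optimal value equals the optimal value $E$ of
\eqref{eq:P}.
\end{theorem}

\begin{proof}
By weak duality it suffices to find a dual feasible point with $F\ge E$.

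Suppose first that every entry of $m$ is positive. By Lemma~\ref{lem:primal}, the
point $z=(mm^\top,E)$ lies outside the convex cone
\[
\G=\bigl\{(X-JSJ^\top,\,t)\ :\ X\ge0,\ S\succeq0,\ t>\Tr(CX)\bigr\}.
\]
Write the functional in \eqref{eq:sep} as $\ell(H,t)=\Tr(AH)-\lambda t$, with $A$
symmetric and $(A,\lambda)\ne(0,0)$. For all $X,S,t$ as above,
\[
\Tr(AX)-\Tr(J^\top AJS)-\lambda t\ \le\ 0\ \le\ m^\top Am-\lambda E.
\]
Taking $X=S=0$ shows that $\lambda\ge0$. Letting $t\downarrow\Tr(CX)$, and taking
$S=0$ and $X=0$ in turn, we obtain
\[
A\le\lambda C,\qquad J^\top AJ\succeq0,\qquad m^\top Am\ge\lambda E.
\]
If $\lambda=0$, then $A\le0$ and $m^\top Am\ge0$. As $m$ is positive, this forces
$A=0$, a contradiction. So we may rescale to $\lambda=1$, and
Lemma~\ref{lem:dual} gives a dual feasible point with $F\ge m^\top Am\ge E$.

For general $m$, delete the states of zero mass. Their rows and columns vanish in
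every feasible $M$, so $E$ does not change. Take a dual optimizer of the smaller
problem, extend $Y$ by zeros, and set the missing entries of all $\phi_{pq}$ and
$\psi_{pq}$ equal to $-R$. Then still $Y\succeq0$, and $F=E$ because the new
entries have zero weight in $F$. Each new inequality in \eqref{eq:D} has a term
$-R$ on its left side, so all of them hold for large $R$.
\end{proof}

\begin{remark}
For positive $m$, the matrix $A$ also gives the SCE potential directly. The range
of $J$ is the space of vectors whose blocks each sum to zero, so the hypotheses
of Lemma~\ref{lem:dual} do not depend on the marginals. If $m'$ lists any other
marginals on the same state spaces and $E'$ is their optimal value, then that
lemma and weak duality give
\[
E'\ \ge\ (m')^\top Am'\ \ge\ m^\top Am+2(m'-m)^\top Am\ =\ E+2(m'-m)^\top Am.
\]
The second inequality holds because $m'-m$ lies in the range of $J$. In the SCE
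problem, the vector with entries $2[(Am)_p(1)-(Am)_p(0)]$ is therefore a
subgradient of the relaxed functional at $\rho$.
\end{remark}

\section{Extension to 3-marginals}\label{sec:three}

A tighter relaxation is introduced in \cite[Section~4]{KLLY}, where its dual
attainment is asserted without details. We show that the same two lemmas prove
it.

The relaxation has one further unknown array $K_{pqr}(s_p,s_q,s_r)$ for each
triple $p<q<r$. For $p<q$ and $r\notin\{p,q\}$, let $K^r_{pq}$ be the matrix
obtained by summing out $s_r$ from the array of the triple $\{p,q,r\}$. One adds
to \eqref{eq:P} the constraints
\begin{equation}\label{eq:P3}
K\ge0,\qquad M_{pq}=K^r_{pq}\quad(p<q,\ r\notin\{p,q\}).
\end{equation}
Independent $s_p$ again give a feasible point, with arrays
$K^{\circ}_{pqr}=\mu_p\otimes\mu_q\otimes\mu_r$, so the minimum $E_3$ is finite.

Attach multipliers $\Lambda^r_{pq}\in\R^{N_p\times N_q}$ to the new equalities.
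Define a symmetric matrix $W$ and arrays $T_{pqr}$, $p<q<r$, by
\begin{gather*}
W_{pp}=0,\qquad W_{pq}=\sum_{r\notin\{p,q\}}\Lambda^r_{pq}\quad(p<q),\\
T_{pqr}(s_p,s_q,s_r)=\Lambda^r_{pq}(s_p,s_q)+\Lambda^q_{pr}(s_p,s_r)
+\Lambda^p_{qr}(s_q,s_r).
\end{gather*}
Writing $\langle\cdot,\cdot\rangle$ for the entrywise inner product, we have for
all symmetric $X$ and all $K$
\begin{equation}\label{eq:adjoint}
2\sum_{p<q}\ \sum_{r\notin\{p,q\}}\langle\Lambda^r_{pq},X_{pq}-K^r_{pq}\rangle
=\Tr(WX)-2\langle T,K\rangle .
\end{equation}
The Lagrangian dual is therefore
\begin{equation}\label{eq:D3}
\underset{Y,\phi,\psi,\Lambda}{\text{maximize}}\quad F
\qquad\text{subject to}\quad Y\succeq0,\quad B\le C-W,\quad T\ge0.
\end{equation}
For primal and dual feasible points, \eqref{eq:adjoint} gives
$\Tr(WM)=2\langle T,K\rangle\ge0$. Together with \eqref{eq:F}, this yields weak
duality, $F\le E_3$.

\begin{theorem}
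For all probability vectors $\mu_1,\dots,\mu_L$, problem \eqref{eq:D3} has a
maximizer, and its optimal value is $E_3$.
\end{theorem}

\begin{proof}
Suppose first that $m$ is positive. The replacement in Lemma~\ref{lem:primal}
leaves the off-diagonal blocks unchanged, so $z=(mm^\top,0,E_3)$ lies outside the
convex cone
\[
\G=\bigl\{\bigl(X-JSJ^\top,\,(X_{pq}-K^r_{pq})_{p,q,r},\,t\bigr)\ :\
X\ge0,\ K\ge0,\ S\succeq0,\ t>\Tr(CX)\bigr\}.
\]
Write the functional in \eqref{eq:sep} as
$\ell(H,h,t)=\Tr(AH)+2\langle\Lambda,h\rangle-\lambda t$. By \eqref{eq:adjoint},
its value at a point of $\G$ is
\[
\Tr((A+W)X)-2\langle T,K\rangle-\Tr(J^\top AJS)-\lambda t .
\]
Varying $t$, $X$, $K$ and $S$ separately, as before, gives
\[
\lambda\ge0,\qquad A+W\le\lambda C,\qquad T\ge0,\qquad J^\top AJ\succeq0,\qquad
m^\top Am\ge\lambda E_3 .
\]
Suppose that $\lambda=0$. With $X=mm^\top$ and $K=K^\circ$, \eqref{eq:adjoint}
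gives
\[
m^\top(A+W)m=m^\top Am+2\langle T,K^\circ\rangle .
\]
The left side is nonpositive and both terms on the right are nonnegative, so all
three vanish. Since $m$ and $K^\circ$ are positive, $A+W=0$ and $T=0$. In
particular $A_{pp}=0$, so the semidefinite matrix $J^\top AJ$ has zero diagonal
and must vanish. Thus $\ell=0$ on $\G\cup\{z\}$, contrary to its choice. We may
therefore take $\lambda=1$. Lemma~\ref{lem:dual}, applied with the cost $C-W$,
gives a feasible point of \eqref{eq:D3} with $F\ge m^\top Am\ge E_3$.

For general $m$, delete the states of zero mass. Feasible $M$ and $K$ vanish at
all entries involving them, so $E_3$ does not change. Extend an optimizer of the
smaller problem by first giving the missing entries of $\Lambda$ a common value
large enough that $T\ge0$. Then extend $Y,\phi,\psi$ as in the proof of
Theorem~\ref{thm:main}, with $C-W$ in place of $C$.
\end{proof}

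\section{Conclusion}\label{sec:conclusion}

Dual attainment for the 2-marginal relaxation can be proved without analyzing the
kernel of its feasible matrices. After the diagonal blocks are freed, only the
entrywise inequalities need a multiplier, and positivity of $mm^\top$ on the
support of the marginals guarantees that one exists. Formula \eqref{eq:formula}
then supplies both the semidefinite multiplier and the transport potentials. The
same argument accommodates the additional consistency constraints of the
3-marginal relaxation.

\end{document}
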